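\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\hypersetup{hypertexnames=false}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\Sig}{\Sigma_2^P}
\newcommand{\PNP}{\mathrm{P}^{\mathrm{NP}}}
\newcommand{\tw}{\mathrm{tw}}

\title{How Little Interaction Breaks Explainability?\\
Tight Bounds for Explaining Neural Additive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sufficient explanation is a set of input features whose values force a
model's prediction. For neural additive models (NAMs), a smallest such set can
be found with polynomially many verification queries. Refaeli, Elboher, Katz and
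Bassan recently gave a $\Sig$-hardness theorem for NAMs with interactions of some
unspecified constant order. We prove that near-total inapproximability sets in
already when interactions are \emph{pairwise}, each is a single ReLU neuron, and
each feature takes part in at most three of them. For such models on $n$
features, and every small $\delta>0$, it is $\Sig$-hard to tell whether
$n^\delta$ features suffice or $n^{1-\delta}$ are necessary. For planar
interaction graphs we prove a gap of $n^{1/2-\delta}$, and match it by an
$O(\sqrt n)$-approximation that uses polynomially many solver calls. Over
continuous inputs, the exact problem is $\Sig$-complete even when the
interaction graph is a star. Together with two further algorithms, these results
classify the problem on every class of interaction graphs that is closed under
topological minors.
\end{abstract}

\section{Introduction}

Formal explainability asks for explanations that come with a proof. Its basic
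object is a \emph{sufficient explanation}: a set of features that preserves the
prediction however the other features vary. Small explanations are the useful
ones, but for general neural networks it is $\Sig$-hard to find a
smallest one~\cite{BMPS}, or to approximate its size within
$n^{1/2-\delta}$~\cite{BEG}.

Restricting the architecture can help. In a \emph{Neural Additive Model}
(NAM)~\cite{NAM}, each feature has its own network, and a smallest explanation
can be computed with few verification queries~\cite{BEL}. Refaeli et
al.~\cite{REKB} asked what remains of this when features interact. Their main
theorem states that the problem is $\Sig$-hard for some constant interaction
order. They also solve it with polynomially many solver calls when the
interaction graph has connected components of bounded size.

This leaves a wide range of models unaccounted for. The theorem does not name
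the order, so it says nothing about the pairwise models that are common in
practice. It also allows the hope that \emph{nearly} smallest explanations are
easy to find, or that it is enough to give each feature few interaction partners.

\textbf{Our contributions.} We determine which interaction structures admit
small provable explanations at polynomial cost in solver calls.

\begin{itemize}
\item \textbf{Inapproximability under minimal interactions.} For order~$2$ and
maximum degree~$3$, approximation within $n^{1-\delta}$ is $\Sig$-hard. If the
interaction graph is also planar, approximation within $n^{1/2-\delta}$ is
$\Sig$-hard (Theorem~\ref{thm:main}). The order, the degree and both exponents
are best possible unless the polynomial hierarchy collapses.
\item \textbf{Hardness without cycles.} On stars, and on trees of maximum
degree~$3$, the exact problem is NP-complete for Boolean inputs and
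$\Sig$-complete for continuous inputs (Theorem~\ref{thm:trees}).
\item \textbf{Matching certified algorithms.} For NAMs of any order we give an
exact algorithm that extends the sparse setting of~\cite{REKB}, an
approximation scheme for bounded treewidth, and an $O(\sqrt n)$-approximation
for graphs that exclude a fixed minor (Theorem~\ref{thm:alg}).
\item \textbf{A classification.} Every graph class closed under topological
minors falls into one of four regimes (Theorem~\ref{thm:class}).
\end{itemize}

The main text states the results and explains the ideas. Complete proofs are in
the appendix.

\section{Preliminaries}

\textbf{Notation.} Features are indexed by $[n]=\{1,\dots,n\}$. The domain
$\mathcal D$ is either \emph{Boolean}, $\{0,1\}^n$, or \emph{continuous}, a
product of closed bounded intervals with rational endpoints. A score
$F:\mathcal D\to\mathbb R$ predicts $h_F(x)=\mathbb I[F(x)\ge0]$.

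\subsection{Any-Order NAMs and Their Interaction Graphs}

\begin{definition}[Any-Order NAM]
An \emph{Any-Order NAM} is a score $F(x)=b+\sum_{T\in\mathcal H}f_T(x_T)$, where
$\mathcal H$ is a family of nonempty subsets of $[n]$ and each $f_T$ is a ReLU
network with rational weights. Its \emph{order} is $\max_{T\in\mathcal H}|T|$.
Its \emph{interaction graph} $G$ has vertex set $[n]$ and joins two features
when some $T\in\mathcal H$ contains both.
\end{definition}

A graph is \emph{subcubic} if its maximum degree is at most~$3$. The
\emph{$s$-star} is $K_{1,s}$. The \emph{$s$-comb} is a path on $s$ vertices with
one new leaf attached to each vertex. A graph $H$ is a \emph{topological minor}
of $G$ if $G$ contains a subdivision of $H$. We write $\tw(G)$ for treewidth.

\subsection{Verification as an Oracle}

Finding a counterexample to a ReLU verification query is a problem in
NP~\cite{SL}, as is MILP feasibility. We therefore model solver-based methods as
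\emph{oracle algorithms}: deterministic polynomial-time algorithms with an NP
oracle. If an oracle algorithm solves a $\Sig$-hard problem, the polynomial
hierarchy collapses to $\PNP$.

\section{Provable Explanations and Their Approximation}

For an input $x$, a radius $\epsilon>0$ and $S\subseteq[n]$, let
$\mathcal C(x,S)=\{z\in\mathcal D: z_S=x_S,\ \|z-x\|_\infty\le\epsilon\}$.

\begin{definition}[Sufficient Explanation]
The set $S$ is \emph{sufficient} if $h_F(z)=h_F(x)$ for all
$z\in\mathcal C(x,S)$. We write $\OPT$ for the least size of a sufficient set.
An algorithm has \emph{ratio} $\alpha$ if it always returns a sufficient set of
size at most $\alpha\cdot\OPT$.
\end{definition}

Supersets of sufficient sets are sufficient. Ratio $n$ is trivial for an oracle
algorithm: return $\emptyset$ if it is sufficient, and $[n]$ otherwise. In all
our lower bounds the ball covers the whole domain, which is $\{0,1\}^n$ or
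$[0,1]^n$. They therefore hold for every $\ell_p$ norm, with $\epsilon=n$.

\section{Hardness of Approximating Minimal Explanations for Second-Order NAMs}

We use the decision problem of~\cite{REKB}, and call it MSE when the order is
unrestricted.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Minimum Sufficient Explanation (MSE-$k$-NAM).}\par\smallskip
The input is a NAM $F$ of order at most $k$, a point $x$, a radius $\epsilon$
and an integer $B$. Is $\OPT\le B$?
\end{minipage}}
\end{center}

Call a NAM of order $2$ \emph{elementary} if its singleton components are
linear, each pairwise component is a multiple of one ReLU neuron, and all
weights and biases are integers of magnitude $O(n^2)$.

\begin{theorem}\label{thm:main}
Fix $0<\delta<1/4$. Over both $\{0,1\}^n$ and $[0,1]^n$, the following promise
problems are $\Sig$-hard under polynomial-time many-one reductions.
\begin{enumerate}[label=(\roman*),nosep]
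\item Given an elementary NAM with a subcubic interaction graph, and an input,
distinguish $\OPT\le n^\delta$ from $\OPT\ge n^{1-\delta}$.
\item Given an elementary NAM with a planar subcubic interaction graph, and an
input, distinguish $\OPT\le n^\delta$ from $\OPT\ge n^{1/2-\delta}$.
\end{enumerate}
In particular, MSE-$k$-NAM is $\Sig$-complete for every $k\ge2$.
\end{theorem}

Thus, unless the hierarchy collapses, no method that makes polynomially many
solver calls can guarantee a polynomial improvement on the trivial ratio. This
applies to greedy deletion and to the strong-sufficiency method of~\cite{REKB}.
The hard models are one-hidden-layer ReLU networks with $O(n)$ nonzero weights,
so part~(i) also strengthens the $n^{1/2-\delta}$ bound of~\cite{BEG} for general
networks.

\textbf{Proof idea.} Pairwise terms can simulate a circuit if every wire becomes
a feature. The difficulty is that an explanation may then fix wires, and one
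stuck wire can disable the circuit. Tolerating $K$ fixed features by replication
multiplies the size by $K$, which is too costly when $K=n^{1-\delta}$.

We instead let a counterexample choose where its computation takes place. Given
$\exists u\,\forall v\,\psi(u,v)$, an expander assigns a small set $\Gamma(w)$ of
cells in a network to each prefix $w$ of a candidate $u$. A counterexample
describes a binary tree of prefixes, drawn in the network. Each leaf $w$ must
either occupy a cell of $\Gamma(w)$ or be a full assignment with $\psi(w,v)=0$
for some $v$. If $u$ is a solution, fixing the cells assigned to its prefixes
blocks every such tree. If there is no solution, expansion yields a small tree
that avoids any moderately large set of fixed cells, and its edges can be routed
around those cells with logarithmic congestion. Each cell therefore needs only a
small local checker.

\medskip
If an exact answer is required, much simpler graphs are already hard.

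\begin{theorem}\label{thm:trees}
Restricted to interaction graphs that are stars, MSE-$2$-NAM is NP-complete over
Boolean domains and $\Sig$-complete over continuous domains. The same holds for
combs.
\end{theorem}

In the continuous case, the center of the star encodes a whole assignment in its
ternary digits. The budget is chosen so that it must all be spent on leaves.

\section{Tractable Relaxations via Connected Pieces}

Our algorithms rest on the fact that fixing features breaks the model into
independent parts.

\subsection{Deviations of Connected Sets}

Let $\sigma=2h_F(x)-1$. Extending the component deviations of~\cite{REKB} to an
arbitrary set $U$ of free features, define
\[
\Delta(U)=\sigma F(x)-\min_{z\in\mathcal C(x,[n]\setminus U)}\sigma F(z).
\]

\begin{lemma}\label{lem:dev}
\begin{enumerate}[label=(\alph*),nosep]
\item $S$ is sufficient if and only if $\Delta([n]\setminus S)\le|F(x)|$, where
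the inequality is required to be strict when $F(x)<0$.
\item $\Delta(U)=\sum_C\Delta(C)$, summed over the connected components $C$ of
$G[U]$.
\item An oracle algorithm computes $\Delta(U)$ exactly. For Boolean domains and
bounded treewidth, no oracle is needed.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:pieces}
Given a list $\mathcal P$ of connected sets, called \emph{pieces}, an oracle
algorithm finds a smallest sufficient set $S$ among those for which every
component of $G-S$ is a piece.
\end{proposition}

\subsection{Choosing the Pieces}

It remains to find a short list of pieces such that every explanation can be
enlarged slightly to one that leaves only pieces. We use all connected sets in
case~(i) below, sets with a simple boundary in case~(ii), and the sets of a
recursive separator decomposition in case~(iii).

\begin{theorem}\label{thm:alg}
Fix integers $s,t\ge2$ and $r\ge1$. For NAMs of any order, over either kind of
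domain, there are oracle algorithms that return a sufficient set of size
\begin{enumerate}[label=(\roman*),nosep]
\item exactly $\OPT$, if neither the $s$-star nor the $s$-comb is a topological
minor of $G$;
\item at most $\bigl(1+2(\tw(G)+1)/r\bigr)\OPT$, for every $G$;
\item $O(\sqrt{n\cdot\OPT})$, if $G$ has no $K_t$ minor.
\end{enumerate}
Over Boolean domains, the algorithm in (i) needs no oracle.
\end{theorem}

\textbf{Complexity.} Case~(i) contains the $s$-sparse models of~\cite{REKB},
whose connected components have at most $s$ features. It uses the oracle only to
compute deviations, and replaces the MILP by dynamic programming. It also
contains all graphs of maximum degree~$2$, so neither the order nor the degree
in Theorem~\ref{thm:main} can be lowered without a collapse. Case~(ii) with
$r=1$ has ratio $2\tw(G)+3$, even for unbounded treewidth. Since planar graphs
have treewidth $O(\sqrt n)$, Theorem~\ref{thm:main}(ii) shows that ratio
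$O(\tw(G)^{1-\delta})$ is $\Sig$-hard.

\section{A Classification of Interaction Structures}

Bounds on degree, treewidth, genus or component size all define classes that are
closed under topological minors. The results above cover every such class.

\begin{theorem}\label{thm:class}
Let $\mathcal G$ be a graph class closed under topological minors. Exactly one
row of Table~\ref{tab} applies to $\mathcal G$, and it describes MSE on NAMs
whose interaction graph lies in $\mathcal G$. The upper bounds hold for any
order, and the lower bounds hold for order~$2$.
\end{theorem}

\begin{table}[h]
\centering\small
\caption{The four regimes. The last column gives the ratio achieved by an oracle
algorithm over either domain. Here $\delta>0$ is any constant, and ``hard'' means
$\Sig$-hard.}\label{tab}
\medskip
\begin{tabular}{lp{4.3cm}ccl}
\toprule
 & The class $\mathcal G$ & Boolean & Continuous & Ratio\\
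\midrule
I & omits a star and a comb & in P & in $\PNP$ & $1$\\[2pt]
II & has all stars or all combs, but omits a planar subcubic graph
 & NP-complete & $\Sig$-complete & $1+\delta$\\[2pt]
III & has all planar subcubic graphs, but omits a subcubic graph
 & $\Sig$-complete & $\Sig$-complete & $O(\sqrt n)$; $n^{1/2-\delta}$ is hard\\[2pt]
IV & has all subcubic graphs
 & $\Sig$-complete & $\Sig$-complete & $n$; $n^{1-\delta}$ is hard\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\textbf{Formal XAI and additive models.} The closest work is that of Refaeli et
al.~\cite{REKB}, whose Theorem~1 we strengthen. We do not rely on that theorem.
Its reduction starts from DNFs in which every term has bounded width and one
term contains all the variables, two conditions that, read literally, bound the
number of variables. Our proof gives an independent derivation of its statement.
General networks are treated in~\cite{BMPS,BEG}, and additive models without
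interactions in~\cite{BMK,BEL}. Chubarian, Joyce and Tur\'an~\cite{CJT} use the
treewidth of polynomial threshold functions for a different task, compilation
into decision diagrams.

\textbf{Hardness at the second level.} Clique interdiction is
$\Sig$-complete~\cite{Rut,GW}. This already implies exact Boolean hardness at
order~$2$ on unrestricted graphs, by explaining
$t-1-\sum_iz_i+\sum_{ij\notin E}z_iz_j$ at the origin. Our contribution lies in
the gaps and the graph restrictions. The idea of creating a $\Sig$ gap by
encoding assignments through dispersers is due to Umans~\cite{Um}, and Ta-Shma,
Umans and Zuckerman~\cite{TUZ} used it to obtain $n^{1-\delta}$ gaps for
minimization problems on formulas and circuits. We borrow this idea, with the
expanders of~\cite{GUV}. What we add is a decoder whose own wires count as
features and may be fixed by the explanation.

\textbf{Other tools.} We also use routing through random intermediate
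vertices~\cite{VB}, quadratic gate penalties~\cite{Ros}, planar
crossovers~\cite{McC}, Cantor-set encodings in neural networks~\cite{SS},
recursive separators~\cite{LT}, and closure under lowest common
ancestors~\cite{FLMS}.

\section{Conclusion}

Limiting the order of interactions, or the number of interactions per feature,
does little for worst-case explainability: order two and degree three already
rule out any polynomial gain over the trivial ratio. Guarantees come instead from
small separators in the interaction graph. For classes closed under topological
minors, Table~\ref{tab} says how strong those guarantees can be.

\newpage
\appendix
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\begin{center}{\huge Appendix}\end{center}

\noindent\textbf{Appendix~\ref{app:lim}} lists the limitations of our results.\\
\textbf{Appendix~\ref{app:bg}} states the published results that we use.\\
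\textbf{Appendix~\ref{app:main}} proves Theorem~\ref{thm:main}.\\
\textbf{Appendix~\ref{app:rest}} proves the remaining statements.

\section{Limitations}\label{app:lim}

The lower bounds concern worst-case models and do not predict behavior on
trained ones. The approximation bounds in rows III and IV are tight only up to
factors $n^\delta$. Unlike Theorem~\ref{thm:main}, Theorem~\ref{thm:trees} uses
deep components or exponentially large weights. The algorithms need the
perturbation region to be a product, as it is for the $\ell_\infty$ norm, and
their oracle queries may involve many features. We have not implemented them.

\section{Additional Background}\label{app:bg}

\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item\label{F:qbf} Deciding $\exists u\in\{0,1\}^m\,\forall v\in\{0,1\}^m:
\psi(u,v)=1$ for a Boolean formula $\psi$ is $\Sig$-complete~\cite{Sto}. By
adding unused variables, we may assume that $\psi$ has size at most $m$ and that
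$m$ exceeds any given constant.
\item\label{F:guv} For every constant $\alpha>0$ and all $2\le K\le N$, there is
a bipartite graph with left side $[N]$, left degree
$D=O((\log N\log K)^{1+1/\alpha})$ and at most $D^2K^{1+\alpha}$ right vertices,
in which every set of $K$ left vertices has at least $DK/2$ neighbors. The
neighbors of a left vertex can be listed in time polynomial in $\log N$. This is
the main expander theorem of~\cite{GUV}, with error parameter $1/2$.
\item\label{F:part} Given $2m$ positive integers with sum $2A$, it is NP-complete
to decide whether some $m$ of them sum to $A$~\cite[SP12]{GJ}.
\item\label{F:minor} A subcubic graph is a minor of $G$ if and only if it is a
topological minor of $G$~\cite[\S1.7]{Die}. Graphs that exclude a fixed planar
minor have bounded treewidth~\cite{RS}.
\item\label{F:sep} Every $n$-vertex graph with no $K_t$ minor has a set of at
most $t^{3/2}\sqrt n$ vertices whose removal leaves components of size at most
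$2n/3$~\cite{AST}.
\item\label{F:dp} A sum of functions of Boolean variables whose interaction graph
has bounded treewidth can be minimized in polynomial time~\cite{BB,Bod}.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

MSE is in $\Sig$, because insufficiency of a guessed set $S$ is in NP. Over
Boolean domains one guesses a counterexample. Over continuous domains one guesses
its ReLU activation pattern and solves a linear program.

For hardness, let $\psi$ be as in~\ref{F:qbf}. Fix an integer $d\ge2$, to be
chosen at the end in terms of $\delta$. Throughout, $m$ is sufficiently large in
terms of $d$. A \emph{string} is a binary word of length at most $m$, and
$\lambda$ is the empty string.

\subsection{The encoding}

\begin{lemma}\label{lem:exp}
There is an integer $e=e(d)\ge2$ with the following property. Put $q=m^e$ and
$K=q^d$, and let $L$ be the power of two with $q^{d+3}\le L<2q^{d+3}$. Then each
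string $w$ can be given a set $\Gamma(w)\subseteq[L]$ of size at most $q$,
computable in time $q$, such that $|\bigcup_{w\in W}\Gamma(w)|\ge3K$ for every
set $W$ of $K$ strings.
\end{lemma}

\begin{proof}
Apply~\ref{F:guv} with $\alpha=1/d$ and $N=2^{m+1}$, and take six disjoint copies
of the right side. For all $K\le N$, the degree $6D$ and the listing time are
bounded by one polynomial in $m$ that depends only on $d$. Choose $e$ so that
both are at most $m^e$. For large $m$ the choice $K=q^d$ satisfies $K\le N$. The
right side has at most $6D^2K^{1+1/d}\le q^{d+3}$ vertices, and any $K$ strings
have at least $3DK\ge3K$ neighbors.
\end{proof}

\subsection{The network}

Let $\rho=1+\log_2L$. We need a graph $R$ of maximum degree at most $4$, with at
most $L^2$ vertices, called \emph{cells}. Among them are $L$ \emph{terminals},
identified with $[L]$. For each ordered pair of terminals we fix a walk $P(a,t)$
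from $a$ to $t$, so that
\begin{equation}\label{eq:load}
\text{every cell lies on at most $\rho L$ of the $L^2$ walks.}
\end{equation}

For part~(i), $R$ is the undirected de Bruijn graph. Its $L$ cells are the binary
words of length $\log_2L$, and all are terminals. Two distinct words are adjacent
if one arises from the other by dropping the first bit and appending a bit. The
walk $P(a,t)$ visits the $\rho$ successive windows of length $\log_2L$ in the
concatenation $at$. A given word occupies a given window for exactly $L$ pairs,
which gives~\eqref{eq:load}.

For part~(ii), $R$ is the $L\times L$ grid, and terminal $a$ is the cell $(a,a)$.
The walk $P(a,t)$ follows row $a$ to $(a,t)$ and then column $t$ to $(t,t)$. It
visits $(i,j)$ only if $a=i$ or $t=j$, which gives~\eqref{eq:load} since
$\rho\ge2$.

\begin{lemma}\label{lem:route}
For every set $Z$ of cells there is a set $Y$ of at most $4\rho|Z|$ terminals,
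containing all terminals in $Z$, with the following property. If $J$ is a
subcubic graph whose vertices are terminals outside $Y$, then the ends of each
edge of $J$ can be joined by a path in $R-Z$ so that every cell lies on at most
$11\rho$ of these paths.
\end{lemma}

\begin{proof}
By~\eqref{eq:load}, at most $\rho L|Z|$ walks meet $Z$. Let $Y$ consist of the
terminals $a$ such that $P(a,t)$ meets $Z$ for more than $L/4$ values of $t$. Then
$|Y|\le4\rho|Z|$, and $Y$ contains every terminal in $Z$.

For an edge $aa'$ of $J$, there are at least $L/2$ terminals $t$ such that both
$P(a,t)$ and $P(a',t)$ avoid $Z$. Choose one uniformly, independently for each
edge, and take a path from $a$ to $a'$ within the union of the two walks. Fix a
cell $c$. Let $X_c$ count the chosen paths through $c$, and let $\nu(a)$ be the
number of $t$ with $c\in P(a,t)$. Then
\[
\mathbb E X_c\le\sum_{aa'\in E(J)}\frac{\nu(a)+\nu(a')}{L/2}
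\le\frac6L\sum_{a\in[L]}\nu(a)\le6\rho .
\]
As $X_c$ is a sum of independent indicators,
$\mathbb E\,2^{X_c}\le\exp(6\rho)\le2^{9\rho}$. Hence
$\Pr[X_c\ge11\rho]\le2^{-2\rho}=1/(4L^2)$. A union bound over the cells shows
that a suitable choice exists.
\end{proof}

The reduction uses only the existence of these paths and never computes them.

\subsection{Local certificates}

A \emph{token} is a triple $(w,\tau,v)$ consisting of a string $w$, a timer
$\tau\in\{0,\dots,L^2\}$ and a vector $v\in\{0,1\}^m$. A \emph{configuration}
places at most $12\rho$ tokens in each cell. A token $(w,\tau,v)$ in cell $c$ is
\emph{justified} if at least one of the following holds:
\begin{enumerate}[label=(J\arabic*),nosep]
\item a neighbor of $c$ holds a token with string $w$ and a smaller timer;
\item $|w|<m$, and $c$ holds a token with string $w0$ and one with string $w1$;
\item $|w|=m$ and $\psi(w,v)=0$;
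\item $c$ is a terminal in $\Gamma(w)$.
\end{enumerate}
A configuration is \emph{winning} if all its tokens are justified and some token
has string $\lambda$.

\begin{lemma}\label{lem:game}
\begin{enumerate}[label=(\alph*),nosep]
\item If $\exists u\forall v\,\psi$ is true, there is a set of at most $(m+1)q$
cells in which every winning configuration places a token.
\item If it is false, then for every set $Z$ of at most $K/(4\rho)$ cells, some
winning configuration places no token in $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $u$ satisfy $\psi(u,v)=1$ for all $v$, and take the union of $\Gamma(w)$
over the $m+1$ prefixes $w$ of $u$. A winning configuration has a token whose
string is a prefix of $u$, since $\lambda$ is one. Among these tokens choose one
with the longest string and, subject to that, the smallest timer. This choice
excludes (J1) and (J2), and the choice of $u$ excludes (J3). So (J4) holds.

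(b) Take $Y$ from Lemma~\ref{lem:route}, so that $|Y|\le K$. We grow a binary tree
of strings and give each string $w$ its own terminal $a(w)\notin Y$. Initially
only $\lambda$ is pending. To process a pending string $w$, look for an unused
terminal in $\Gamma(w)\setminus Y$. If there is one, let it be $a(w)$. Otherwise
call $w$ \emph{stuck}, let $a(w)$ be any unused terminal outside $Y$, and, if
$|w|<m$, create the pending children $w0$ and $w1$.

While fewer than $K$ strings are stuck, at most $2K-1$ strings have been created.
Since $L\ge3K$, unused terminals outside $Y$ remain available. Suppose a $K$-th
string became stuck. At that moment, the sets $\Gamma(w)$ of the $K$ stuck
strings would lie in the union of $Y$ and at most $2K-1$ used terminals. This
contradicts Lemma~\ref{lem:exp}. So the process runs to completion and yields a
subcubic tree $J$ on distinct terminals outside $Y$.

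Route the edges of $J$ by Lemma~\ref{lem:route}. For $|w|=m$ choose $v_w$ with
$\psi(w,v_w)=0$, which is possible by assumption. For shorter $w$ put $v_w=0^m$.
Place $(\lambda,0,v_\lambda)$ in $a(\lambda)$. For every other string $w$ of the
tree, consider the path from its parent's terminal to $a(w)$. In each cell of
that path place $(w,\tau,v_w)$, where $\tau$ is the distance to $a(w)$ along the
path. No token lies in $Z$, and each cell receives at most $11\rho+1\le12\rho$
tokens.

Tokens with positive timer satisfy (J1). The token with string $w$ and timer $0$
lies in $a(w)$. It satisfies (J4) if $w$ is not stuck, and (J3) if $w$ is stuck
and $|w|=m$. Otherwise it satisfies (J2), because the paths to both children
start at $a(w)$.
\end{proof}

\subsection{From certificates to a NAM}

Represent each cell by $12\rho$ slots of $O(m+\rho)$ \emph{state bits}. Give each
token a nonzero binary code, and let every other bit pattern denote an empty
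slot. Every assignment to the state bits then describes a configuration. Since
$\rho=O_d(\log m)$ and $q\ge m^2$, each cell has at most $q$ state bits. Write
$|R|$ for the number of cells.

\begin{lemma}\label{lem:compile}
There is an absolute constant $\kappa$, independent of $d$, such that one can
construct in polynomial time a multilinear quadratic polynomial $\Pi$ in
$n\le|R|q^\kappa$ Boolean features, which include the state bits, with the
following properties.
\begin{enumerate}[label=(\alph*),nosep]
\item The coefficients are integers of magnitude $O(n^2)$. The graph of quadratic
terms is subcubic, and it is planar if $R$ is the grid.
\item Every assignment to the state bits has a \emph{canonical extension} to all
features, in which each feature is a function of the state bits of a fixed set of
at most $10$ cells.
\item For $z\in\{0,1\}^n$, we have $\Pi(z)<0$ if and only if $z$ is canonical and
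describes a winning configuration.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Local circuits.} For each cell $c$, build a NAND circuit that reads the
state bits of $c$ and its at most four neighbors. It outputs a bit
$\mathrm{bad}_c$, indicating that $c$ holds an unjustified token, and a bit
$\mathrm{root}_c$, indicating that $c$ holds a token with string $\lambda$. By
Lemma~\ref{lem:exp} and the usual simulation of machines by circuits,
$q^{O(1)}$ gates suffice. Here and below, the exponent in $q^{O(1)}$ is absolute.
Constant factors that depend on $d$ are at most $q$ for large $m$.

View the union of these circuits as a graph whose edges are wires. A \emph{NAND
node} has two input wires and one output wire. A \emph{copy node} has at most
three wires, which must all carry the node's value. Each state bit and each
output is a designated copy node. Fan-out is implemented by trees of copy nodes,
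and parallel wires are subdivided by copy nodes. Assign the nodes of each
circuit, and the fan-out tree of each state bit, to the corresponding cell. Each
cell then owns $q^{O(1)}$ nodes, and each wire joins nodes of equal or adjacent
cells. Every assignment to the state bits extends uniquely to values that respect
all nodes, and each value depends on at most five cells.

\emph{Planarity.} If $R$ is the grid, draw the nodes of cell $(i,j)$ within
distance $1/4$ of the point $(i,j)$, and draw the wires as straight segments.
Choose rational positions one at a time, avoiding polynomially many lines, so
that no three nodes are collinear and no three wires share an interior point.
Wires can cross only if their cells are within constant distance, so there are at
most $|R|q^{O(1)}$ crossings.

Replace each crossing of signals $\alpha,\beta$ by the standard planar
crossover~\cite{McC}. It computes $\chi=\alpha\oplus\beta$ and outputs
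$\chi\oplus\beta$ and $\chi\oplus\alpha$, using four NAND nodes and some copy
nodes for each XOR. For each pair $(\alpha,\beta)$ this gadget has exactly one
consistent assignment, and it passes both signals on unchanged. So the extension
remains unique, and each value now depends on at most ten cells.

\emph{Penalties.} Create one feature for each copy node, and three for each NAND
node, one for each incident wire. Each wire now joins two features $y,y'$. Give
it the penalty $y+y'-2yy'$. Give a NAND node with input features $y,y'$ and
output feature $y''$ the penalty
\[
yy'-2(y+y')(1-y'')+3(1-y'').
\]
On Boolean values both penalties are nonnegative integers. The first vanishes
exactly when $y=y'$, and the second exactly when $y''=1-yy'$. Call $z$ canonical
if all penalties vanish. This gives~(b). Let $Q$ be the sum of all penalties and
all features $\mathrm{bad}_c$, and put
\[
\Pi=1+2|R|\,Q-2\sum_c\mathrm{root}_c .
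\]
If $Q\ge1$, then $\Pi\ge1$. If $Q=0$, then $\Pi<0$ exactly when some
$\mathrm{root}_c$ equals $1$. This gives~(c).

The graph of quadratic terms is the circuit graph with each NAND node replaced by
a triangle, one wire attached to each corner. This operation preserves maximum
degree~$3$ and planarity. There are $O(n)$ penalties and $|R|\le n$, which bounds
the coefficients and gives~(a).
\end{proof}

\begin{lemma}\label{lem:relu}
The polynomial $\Pi$ can be converted into an elementary NAM $F$ with the same
graph that agrees with $\Pi$ on $\{0,1\}^n$. If $x$ is Boolean and $F(x)\ge0$,
the sufficient sets for $x$ over $\{0,1\}^n$ and over $[0,1]^n$ coincide.
\end{lemma}

\begin{proof}
Replace a term $\gamma z_iz_j$ by $\gamma z_i-\gamma\,\ReLU(z_i-z_j)$ if
$\gamma>0$, and by $\gamma\,\ReLU(z_i+z_j-1)$ if $\gamma<0$. Collect the linear
terms into singleton components. Values on Boolean points are unchanged. Every
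ReLU has a negative coefficient, so $F$ is concave. Its minimum on the face
$\{z\in[0,1]^n:z_S=x_S\}$ is therefore attained at a Boolean point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The reduction outputs the NAM $F$ of Lemma~\ref{lem:relu} and the canonical
extension $x$ of the all-zero state. Then $F(x)=1$, and by Lemma~\ref{lem:relu}
it is enough to consider Boolean completions.

Suppose $\exists u\forall v\,\psi$ is true. Let $S$ consist of the state bits of
the cells in Lemma~\ref{lem:game}(a). Any $z$ with $F(z)<0$ describes a winning
configuration, so it has a nonzero bit in $S$. Hence $S$ is sufficient, and
\[
\OPT\le(m+1)q^2\le q^3 .
\]

Suppose it is false, and let $S$ be any set of at most $K/(40\rho)$ features. By
Lemma~\ref{lem:compile}(b), the canonical values on $S$ depend only on a set $Z$
of at most $K/(4\rho)$ cells. Take the winning configuration of
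Lemma~\ref{lem:game}(b), encode its empty slots by zeros, and let $z$ be the
canonical extension. The state bits of $Z$ are zero in both $z$ and $x$, so
$z_S=x_S$. Since $F(z)<0$, the set $S$ is not sufficient. Hence
\[
\OPT>K/(40\rho)\ge q^{d-1}.
\]

We have $|R|=L^j$, with $j=1$ in part~(i) and $j=2$ in part~(ii). Thus
$q^d\le n\le q^{j(d+4)+\kappa}$, and the two cases give
\[
\OPT\le n^{3/d}
\qquad\text{and}\qquad
\OPT\ge n^{(d-1)/(j(d+4)+\kappa)},
\]
respectively. As $d\to\infty$, the exponents tend to $0$ and $1/j$. Choose $d$ so
that both are within $\delta$ of their limits. For this fixed $d$, the reduction
runs in time polynomial in $m$. Taking $B=q^3$ gives the hardness of
MSE-$k$-NAM.
\end{proof}

\section{Omitted Proofs}\label{app:rest}

\subsection{Proofs for Section 4}

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
Membership in $\Sig$ was shown in Appendix~\ref{app:main}. For Boolean trees,
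membership in NP follows from Lemma~\ref{lem:dev}, which is proved independently
below.

Both star constructions have a center $y$, leaves $z_1,\dots,z_{2m}$, input $x=0$
with $F(x)>0$, and budget $B=m$. They have the form
\[
F(y,z)=g(y)+\sum_{\ell=1}^{2m}f_\ell(y,z_\ell).
\]
For a set $U$ of free leaves, let $\Phi_U(y)$ be the minimum of $F(y,z)$ over all
$z$ that vanish outside $U$. We will ensure that
\begin{equation}\label{eq:tight}
\Phi_U(0)<0\quad\text{whenever }|U|>m.
\end{equation}
Every sufficient set then contains at least $m$ leaves. Consequently,
$\OPT\le m$ if and only if some $U$ with $|U|=m$ has $\Phi_U(y)\ge0$ for all $y$.

\emph{Boolean stars.} Let $a_1,\dots,a_{2m}$ be as in~\ref{F:part}, and let
$M=2A+1$. Put
\[
g(y)=mM+(2y-1)A,\qquad f_\ell(y,z_\ell)=-\bigl(M+(2y-1)a_\ell\bigr)z_\ell ,
\]
with $yz_\ell$ implemented as $\ReLU(y+z_\ell-1)$. Then
\[
\Phi_U(y)=(m-|U|)M+(2y-1)\Bigl(A-\sum_{\ell\in U}a_\ell\Bigr).
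\]
The second term has magnitude at most $A<M$, which gives~\eqref{eq:tight}. For
$|U|=m$, both $\Phi_U(0)$ and $\Phi_U(1)$ are nonnegative exactly when
$\sum_{\ell\in U}a_\ell=A$.

\emph{Continuous stars.} Let $\psi$ be as in~\ref{F:qbf}, with $m\ge2$. Split
$[2m]$ into the \emph{pairs} $\{2i-1,2i\}$. For $u\in\{0,1\}^m$, let
$A_u=\{2i-u_i:i\in[m]\}$. Identify $\xi\in\{0,1\}^{3m}$ with $(A,v)$, where
$A=\{\ell\le2m:\xi_\ell=0\}$ and $v$ consists of the last $m$ bits. Define
\[
\gamma(A,v)=\begin{cases}
|A|-1,&\text{if $A$ is a pair, or $A=A_u$ for some $u$ with $\psi(u,v)=0$,}\\
m,&\text{otherwise.}
\end{cases}
\]
Let $|U|=m$, and consider the condition
\begin{equation}\label{eq:test}
|U\cap A|\le\gamma(A,v)\quad\text{for all }(A,v).
\end{equation}
It says that $U$ contains no pair, so that $U=A_u$ for some $u$, and that
$\psi(u,v)=1$ for all $v$. Thus some $U$ of size $m$ satisfies~\eqref{eq:test} if
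and only if $\exists u\forall v\,\psi$ is true.

Simulating a circuit for $\gamma$ gate by gate, and applying a final ReLU, gives
a polynomial-size network $\hat\gamma\ge0$ that equals $\gamma$ on Boolean
inputs. Let $\theta(t)=\ReLU(3t-1)-\ReLU(3t-2)$. This function takes values in
$[0,1]$, is $0$ for $t\le1/3$, and is $1$ for $t\ge2/3$. Starting from $r_0=y$,
define for $j=1,\dots,3m$
\[
\beta_j=\theta(r_{j-1}),\qquad r_j=3r_{j-1}-2\beta_j .
\]
If $y=\sum_j2\xi_j3^{-j}$ for a Boolean $\xi$, induction gives
$r_j=\sum_{i>j}2\xi_i3^{j-i}$ and $\beta=\xi$. With
$\eta=\sum_j\min(\beta_j,1-\beta_j)$, define the ReLU networks
\[
g(y)=\hat\gamma\bigl(\theta(\beta_1),\dots,\theta(\beta_{3m})\bigr)+6m\eta,
\qquad f_\ell(y,z_\ell)=-\ReLU(z_\ell-\beta_\ell).
\]
Then $\Phi_U(y)=g(y)-\sum_{\ell\in U}(1-\beta_\ell)$. At the point $y\in[0,1]$
that encodes $(A,v)$, this equals $\gamma(A,v)-|U\cap A|$. In particular
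$\Phi_U(0)=m-|U|$, which gives~\eqref{eq:tight}. Moreover, $\Phi_U\ge0$
implies~\eqref{eq:test}.

Conversely, assume~\eqref{eq:test} and take any $y\in[0,1]$. If $\eta\ge1/3$,
then $g(y)\ge2m$, so $\Phi_U(y)\ge0$. Otherwise the values
$\xi_j=\theta(\beta_j)$ form a Boolean vector $(A,v)$ with
$\sum_j|\beta_j-\xi_j|=\eta$, and
\[
\Phi_U(y)\ge\gamma(A,v)+6m\eta-|U\cap A|-\eta\ge0 .
\]

\emph{Combs.} In either construction, let $\Lambda$ bound the Lipschitz constant
of every $f_\ell$ in its first argument. Multiplying the norms of the weight
matrices gives such a bound with polynomially many bits. Replace the center by
features $y_1,\dots,y_{2m}$, keep $x=0$ and $B=m$, and put
\[
F'=g(y_1)+\sum_\ell f_\ell(y_\ell,z_\ell)
+2m\Lambda\sum_{\ell<2m}|y_\ell-y_{\ell+1}| .
\]
The interaction graph is the $2m$-comb. We have $F'\ge F(y_1,z)$, with equality
when all $y_\ell$ agree. So a set of $z$-features is sufficient for $F'$ exactly
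when it is sufficient for $F$. Setting all $y_\ell=0$ and using~\eqref{eq:tight}
shows that every sufficient set for $F'$ contains at least $m$ of the
$z$-features. The two instances are therefore equivalent.
\end{proof}

\subsection{Proofs for Section 5}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
Part~(a) restates the definitions, since $\sigma F(x)=|F(x)|$.

For~(b), each scope $T$ is a clique of $G$, so it meets at most one component of
$G[U]$. For $z\in\mathcal C(x,[n]\setminus U)$ it follows that
\[
F(z)-F(x)=\sum_C\bigl(F(z_C,x_{[n]\setminus C})-F(x)\bigr).
\]
The set of completions is a product, so the summands can be optimized
independently.

For~(c), the minimum is attained at a Boolean point or, in the continuous case,
at a vertex of the polytope defined by the box and some activation pattern. It is
therefore a rational number with a known polynomial bound on its bit length.
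Whether it is at most a given rational is an NP question. Bisection followed by
continued-fraction rounding recovers it exactly. The last claim is~\ref{F:dp}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pieces}]
Compute $\Delta(C)$ for all $C\in\mathcal P$. Given this table and a set $S$, one
can check in polynomial time that every component of $G-S$ is a piece and, by
Lemma~\ref{lem:dev}, that $S$ is sufficient. The set $[n]$ always passes. Whether
a passing set of a given size extends a given partial choice is thus an NP
question, and $O(n)$ such questions determine a smallest one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
(i) Let $C$ be a connected set and $N(C)$ its set of outside neighbors. Take a
spanning tree of $G[C]$, attach each vertex of $N(C)$ as a leaf, and suppress all
vertices of degree~$2$. The resulting tree is a topological minor of $G$, so its
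maximum degree is less than $s$. It has no path on $s+2$ vertices, because each of
the $s$ inner vertices would have a further neighbor, giving an $s$-comb. The
tree thus has at most $s^{s+1}$ vertices, and so $|N(C)|\le s^{s+1}$. Since $C$ is
a component of $G-N(C)$, all connected sets can be listed in polynomial time.

Compute their deviations by Lemma~\ref{lem:dev}(c). Combs are planar and
subcubic, so $G$ has bounded treewidth by~\ref{F:minor}, and no oracle is needed
over Boolean domains. Define
\[
V(U,j)=\min\{\Delta(U\setminus S):S\subseteq U,\ |S|\le j\}.
\]
For connected $C$ we have $V(C,0)=\Delta(C)$ and, for $j\ge1$,
\[
V(C,j)=\min\Bigl\{\Delta(C),\ \min_{i\in C}V(C\setminus\{i\},j-1)\Bigr\}.
\]
If $G[U]$ has components $C_1,\dots,C_p$, then by Lemma~\ref{lem:dev}(b),
$V(U,j)$ is the minimum of $\sum_iV(C_i,j_i)$ subject to $\sum_ij_i\le j$. This is
computed in polynomial time by adding one component at a time. Processing
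connected sets in order of size therefore yields all values $V([n],j)$. The least
$j$ that passes the test of Lemma~\ref{lem:dev}(a) is $\OPT$, and backtracking
gives the set.

\medskip
In the remaining parts, let $S^*$ be an optimal explanation. By
Proposition~\ref{prop:pieces}, it suffices to construct a polynomial list of
pieces and to show that some small $S\supseteq S^*$ leaves only pieces.

(ii) Use the oracle to find a rooted tree decomposition $\mathcal T$ of width
$\tw(G)$ with at most $n$ nodes. The pieces are the components of the graphs
$G-(B_1\cup B_2\cup A)$, where each $B_i$ is a bag or empty, and $|A|<r$.

Assign each vertex of $S^*$ to the highest node whose bag contains it. As long as
possible, mark a lowest node whose remaining subtree has at least $r$ assigned
vertices, and discard that subtree. This marks at most $|S^*|/r$ nodes. Each
component of $\mathcal T$ minus the marked nodes has fewer than $r$ assigned
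vertices. Let $\mathcal M$ be the closure of the marked nodes under lowest common
ancestors, so $|\mathcal M|\le2|S^*|/r$. A component $\mathcal T'$ of
$\mathcal T-\mathcal M$ has at most one neighboring node above it. It also has at
most one below it, since two would have their lowest common ancestor in
$\mathcal T'$.

Let $S$ be the union of $S^*$ and the bags of $\mathcal M$. It has the required
size. Let $C$ be a component of $G-S$. The nodes whose bags meet $C$ form a
subtree that avoids $\mathcal M$, so they lie in a single $\mathcal T'$. Let
$B_1,B_2$ be the bags adjacent to $\mathcal T'$ (empty if absent), and let $A$ be
the set of vertices assigned to $\mathcal T'$. Each $i\in N(C)$ belongs to $S$ and
to a bag of $\mathcal T'$. If $i$ also occurs in a bag outside $\mathcal T'$, then
$i\in B_1\cup B_2$. Otherwise $i\in S^*$, and so $i\in A$. Thus
$N(C)\subseteq B_1\cup B_2\cup A\subseteq S$, and $C$ is a piece.

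(iii) The components of $G$ are pieces. For each piece $C$, use the oracle to find
a separator $X_C$ of $G[C]$ as in~\ref{F:sep}, and make the components of
$G[C]-X_C$ its child pieces. This produces $O(n\log n)$ pieces.

Let $S$ be the union of $X_C$ over the pieces $C$ that meet $S^*$. Every vertex
lies in the separator of the smallest piece containing it, so $S\supseteq S^*$.
The components of $G-S$ are the maximal pieces disjoint from $S^*$. For each
$j\ge0$, the pieces with size in $\bigl((2/3)^{j+1}n,(2/3)^jn\bigr]$ are pairwise
disjoint, so at most $\min\{\OPT,(3/2)^{j+1}\}$ of them meet $S^*$. Therefore
\[
|S|\le t^{3/2}\sum_{j\ge0}\min\{\OPT,(3/2)^{j+1}\}\sqrt{(2/3)^jn}
=O(\sqrt{n\cdot\OPT}).
\]
For the last step, the sum is zero if $\OPT=0$. Otherwise it splits into two
geometric series at the first $j$ with $(3/2)^{j+1}\ge\OPT$.
\end{proof}

\subsection{Proofs for Section 6}

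\begin{proof}[Proof of Theorem~\ref{thm:class}]
Combs are planar and subcubic, so the four cases are disjoint and exhaustive. If
$\mathcal G$ omits a graph $H$, then no member of $\mathcal G$ has $H$ as a
topological minor. If $H$ is subcubic, then by~\ref{F:minor} no member has $H$ as
a minor. Membership in $\Sig$ holds in every row.

Row~I is Theorem~\ref{thm:alg}(i). In row~II, treewidth is bounded
by~\ref{F:minor}. Lemma~\ref{lem:dev} puts the Boolean problem in NP,
Theorem~\ref{thm:trees} gives both hardness results, and
Theorem~\ref{thm:alg}(ii) with a large constant $r$ gives ratio $1+\delta$. In
row~III, the class excludes some $K_t$ as a minor, so Theorem~\ref{thm:alg}(iii)
gives ratio $O(\sqrt n)$, and Theorem~\ref{thm:main}(ii) gives the lower bounds.
Row~IV follows from Theorem~\ref{thm:main}(i) and the trivial algorithm. In the
last two rows we apply Theorem~\ref{thm:main} with a parameter smaller than
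$\delta/2$.
\end{proof}

\end{document}
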